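# On Solving a d.c. Equation Without Crossing Its Zero Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoComba procedure of Strekalovskiy and Musatova finds the nearest root of $F=g-h$ on a segment, and its iterates never pass this root. We ask what such behaviour costs when the nearest root is sought in all directions of $\mathbb R^n$. Let $n$ be fixed, and let the convex, possibly nonsmooth, functions $g$ and $h$ be bounded by a known constant on a cube around the search region. If $F$ must be nonnegative at every trial point, the worst-case number of evaluations for residual $\varepsilon$ has the exact order $\varepsilon^{-1}$ for $n=1$, $\varepsilon^{-1}\ln(1/\varepsilon)$ for $n=2$, and $\varepsilon^{-n/2}$ for $n\geqslant3$. Thus the restriction costs a logarithm in the plane and only a constant factor from dimension three on. If no trial point may lie farther from the start than the nearest root, the exact order is $\varepsilon^{-(n+1)/2}$. The upper bounds are attained by deterministic procedures, and the lower bounds also hold for randomized methods.

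**Key words:** d.c. functions, nonlinear equation, one-sided method, safe optimization, oracle complexity.

## 1. Introduction

Many nonconvex constraints are given by a d.c. function, that is, a difference $F=g-h$ of two convex functions. Optimization under such a constraint often requires moving from a point $v$ with $F(v)>0$ to the best root of $F$ (Horst and Tuy, 1993).

Strekalovskiy and Musatova (2016) solved this problem on a segment $[v,u]$ with $F(u)<0$. Their procedure CoComba intersects a tangent of $g$ with a chord of $h$ and converges to the root nearest to $v$. Its iterates have two properties that bisection lacks: $F$ is nonnegative at each of them, and none is farther from $v$ than the root. The first property matters when a trial with $F<0$ means the failure of a device. The second makes every iterate a valid lower estimate of the answer.

For a method that marches along a segment, these properties come to the same thing. In $\mathbb R^n$ they differ, and it is not obvious how to keep either at a reasonable cost. Convexity bounds $h$ from above only between points where a bound is already known, so a good chord needs a distant trial point, which must itself be reached safely. We therefore ask how many evaluations are needed to find the best root in $\mathbb R^n$ while keeping one of the two properties.

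Table 1 gives the answer for fixed $n$ and a known bound on $g$ and $h$, under assumptions (A1)–(A3) below. Its first row is the classical order and is included for comparison. We have found neither the question nor the other two rows in the literature.

**Table 1.** Exact order of the worst-case number of evaluations.

| Restriction on trial points | $n=1$ | $n=2$ | $n\geqslant 3$ |
|---|---|---|---|
| none | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-n/2}$ |
| $F\geqslant0$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}\ln(1/\varepsilon)$ | $\varepsilon^{-n/2}$ |
| not beyond the best root | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-(n+1)/2}$ |

Section 2 states the problem and Section 3 describes two procedures. Section 4 proves the upper bounds and compares them with earlier work. Section 5 proves the matching lower bounds.

## 2. Statement of the Problem and Motivation

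Consider the equation

$$F(x)\triangleq g(x)-h(x)=0,\qquad x\in S, \tag{2.1}$$

where $g,h:\mathbb R^n\to\mathbb R$ are convex. Let $B$ be the closed Euclidean unit ball, and let $\Omega=[-2,2]^n$. We assume the following throughout.

**(A1)** The set $S\subset B$ is convex and compact, $f:\mathbb R^n\to\mathbb R$ is convex, and $v=0$ is the only minimizer of $f$ on $S$. Both $S$ and $f$ are known.

**(A2)** $F(u)<0<F(v)$ for some $u\in S$.

**(A3)** $|g|\leqslant1$ and $|h|\leqslant1$ on $\Omega$.

Any known bound reduces to (A3) by scaling. By convexity, such a bound follows from the values of $g$ and $h$ at $v$ and at the vertices of a simplex containing $\Omega$. These data play the role of the value $h(u)$ in CoComba. Note that a convex function bounded by $1$ in absolute value on $\Omega$ has subgradients of norm at most $2$ on $B$.

The roots are ranked by $f$. Put

$$f_*=\min\{f(x)\mid x\in S,\ F(x)\leqslant0\}.$$

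By (A1), $f$ strictly increases along every segment of $S$ issuing from $v$. Hence this minimum is attained at a root, and $F\geqslant0$ on $\{x\in S\mid f(x)\leqslant f_*\}$. For $f(x)=\|x\|$ we obtain the root nearest to $v$.

Given $0<\varepsilon\leqslant1/2$, we call $z$ an *$\varepsilon$-solution* if

$$z\in S,\qquad 0\leqslant F(z)\leqslant\varepsilon,\qquad f(z)\leqslant f_*. \tag{2.2}$$

As in CoComba, accuracy is measured by the residual.

An *evaluation* at a trial point $x$ returns $g(x)$, $h(x)$ and a subgradient $g'(x)$. We write

$$\ell_x(y)=g(x)+\langle g'(x),y-x\rangle .$$

A method is called

- *one-sided* if $F(x)\geqslant0$ at all its trial points;
- *monotone* if $x\in S$ and $f(x)\leqslant f_*$ at all its trial points.

Every monotone method is one-sided. The two definitions extend relations (4.1) and (4.8) of Strekalovskiy and Musatova (2016).

We count evaluations only. The notation $a\lesssim b$ means that $a\leqslant \mathrm{const}\cdot b$ with a constant depending on $n$ alone. We write $|A|$ for the volume of a set $A$, and $[t]_+=\max\{t,0\}$. Finally, put

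$$\Phi_n(\varepsilon)=\frac1\varepsilon\int_\varepsilon^1\tau^{-n/2}\,d\tau. \tag{2.3}$$

The orders of $\Phi_n$ form the second row of Table 1.

## 3. Numerical Methods

Suppose that $h$ has been evaluated at $x^0,\dots,x^k\in S$. The *current majorant* $U$ is the largest convex function on $\Omega$ with $U\leqslant1$ and $U(x^i)\leqslant h(x^i)$ for all $i$. It is polyhedral and continuous on $\Omega$. It satisfies $h\leqslant U\leqslant1$ and $U(x^i)=h(x^i)$, and it can only decrease when trial points are added.

The basic operation is a piece of CoComba in which the value of $h$ at the far end of the segment is replaced by an upper estimate. Let $p$ be a trial point with $F(p)>\varepsilon$, let $q\in\Omega\setminus\{p\}$, and let $H\geqslant h(q)$.

**Procedure "Run$(p,q,H)$"**

**Step 0.** Set $x:=p$ and $y:=p+\frac14(q-p)$.

**Step 1.** Compute
$$\mu:=\frac{F(x)}{F(x)+[H-\ell_x(q)]_+}. \tag{3.1}$$

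**Step 2.** Set $x:=x+\mu(q-x)$. If $x\in[y,q]$, set $x:=y$. Evaluate at $x$.

**Step 3.** If $F(x)\leqslant\varepsilon$ or $x=y$, **return** $x$. Otherwise go to Step 1.

For $H=h(q)\geqslant\ell_x(q)$, formula (3.1) is the coefficient of CoComba.

The first method works in stages. A stage starts with a majorant that exceeds $g$ by at most $\eta$ in the region still of interest, and it halves this excess. The best approximate root found so far is $z$, and $\zeta=f(z)$.

**Procedure "Sweep"**

**Step 0.** Evaluate at $v$. If $F(v)\leqslant\varepsilon$, **Stop** with $z=v$. Otherwise set $\eta:=2$ and $\zeta:=+\infty$.

**Step 1.** Start a stage. Let $U$ be the current majorant, and keep it fixed during the stage. Set $P:=\{v\}$. With each *node* $p\in P$ associate the polytopes
$$C_p=\{q\in\Omega\mid U(q)\leqslant\ell_p(q)+2\eta\},\qquad K_p=p+\tfrac14(C_p-p). \tag{3.2}$$

**Step 2.** Set $Z:=S\setminus\bigcup_{p\in P}\operatorname{int}K_p$. If $Z$ has no point with $f<\zeta$, go to Step 5. Otherwise find a minimizer $y$ of $f$ on $Z$ and a node $p$ with $y\in K_p$.

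**Step 3.** Set $q:=p+4(y-p)$ and $x:=\mathrm{Run}(p,q,U(q))$.

**Step 4.** If $F(x)>\varepsilon$, so that $x=y$, add $y$ to $P$ and go to Step 2. Otherwise set $z:=x$ and $\zeta:=f(x)$.

**Step 5.** If $\eta\leqslant\varepsilon$, **Stop** with the output $z$. Otherwise set $\eta:=\eta/2$ and go to Step 1.

The second method is an outer approximation scheme of the usual kind (Horst and Tuy, 1993), with the majorant in place of $h$. Here $U_k$ is the majorant built from $x^0,\dots,x^k$.

**Procedure "Front"**

**Step 0.** Set $k:=0$ and $x^0:=v$.

**Step 1.** Evaluate at $x^k$. If $F(x^k)\leqslant\varepsilon$, **Stop** with $z=x^k$.

**Step 2.** Let $x^{k+1}$ minimize $f$ on the set
$$\{x\in S\mid \ell_{x^i}(x)\leqslant U_k(x),\ i=0,\dots,k\}. \tag{3.3}$$
Set $k:=k+1$ and go to Step 1.

REMARK 1. The set $Z$ and the set (3.3) are intersections of $S$ with finite unions of polyhedra. Each auxiliary problem therefore splits into finitely many convex programs and needs no evaluations of $g$ or $h$. We do not estimate this arithmetic work.

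## 4. Convergence Proofs for the Procedures

We first show that the cost of a run is governed by $\eta/\varepsilon$, whatever the length of the segment.

**Lemma 1.** *Let $h(q)\leqslant H\leqslant\ell_p(q)+2\eta$ with $\eta>0$. Then* Run$(p,q,H)$ *makes at most $1+\eta/\varepsilon$ evaluations, all at points of $[p,y]$ where $F\geqslant0$.*

*Proof.* Let $x$ be the current point. For $0\leqslant t\leqslant\mu$, convexity of $g$ and $h$ gives

$$F(x+t(q-x))\geqslant(1-t)F(x)-t\,(H-\ell_x(q))\geqslant0 .$$

Hence $F\geqslant0$ at the next trial point.

Since $x\in[p,q]$, we have $g(x)\geqslant\ell_p(x)$ and $\langle g'(x)-g'(p),q-x\rangle\geqslant0$. Thus $\ell_x(q)\geqslant\ell_p(q)$, and so $1-\mu\leqslant(1+\varepsilon/(2\eta))^{-1}$. If $y$ has not been reached after $k$ steps, then

$$\frac34<\frac{\|q-x\|}{\|q-p\|}\leqslant\Big(1+\frac{\varepsilon}{2\eta}\Big)^{-k}.$$

By Bernoulli's inequality, $k<2\eta/(3\varepsilon)$. □

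The next lemma bounds the number of nodes in a stage. For a convex body $A$ with $0\in\operatorname{int}A$, let $A^\circ=\{s\mid\langle s,x\rangle\leqslant1\ \forall x\in A\}$. We use two classical inequalities:

- $|M|\,|M^\circ|\geqslant4^n/(n!)^2$ for every convex body $M=-M$ (Mahler, 1939);
- $|T-T|\leqslant\binom{2n}{n}|T|$ for every convex body $T$ (Rogers and Shephard, 1957).

For $M=A\cap(-A)$ we have $M^\circ=\operatorname{conv}(A^\circ\cup(-A^\circ))\subset A^\circ-A^\circ$. Therefore

$$|A\cap(-A)|\cdot|A^\circ|\gtrsim1. \tag{4.1}$$

**Lemma 2.** *Let $V$ be convex and continuous on $\Omega$, with $|V|\leqslant1$, and let $0<\eta\leqslant2$. Let $p_1,\dots,p_N\in B$, and let $\ell_1,\dots,\ell_N$ be affine functions with $\ell_i\leqslant V$ on $\Omega$ and $V(p_i)\leqslant\ell_i(p_i)+\eta$. Put $C_i=\{x\in\Omega\mid V(x)\leqslant\ell_i(x)+2\eta\}$. If*

$$p_i+4(p_j-p_i)\notin\operatorname{int}C_i\qquad\text{for all } i<j, \tag{4.2}$$

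*then $N\lesssim\eta^{-n/2}$.*

*Proof.* Put $\psi_i=V-\ell_i\geqslant0$ and $s_i=\nabla\ell_i$. The set $A_i=C_i-p_i$ is a convex body with $0$ in its interior. Let $M_i=A_i\cap(-A_i)$ and $\lambda=1/49$. We estimate in two ways the total volume of the sets

$$G_i=(p_i+\lambda M_i)\times(s_i+\eta A_i^\circ)\subset\mathbb R^{2n}.$$

(i) *The sets $G_i$ are disjoint.* Suppose that $x=p_i+\lambda a=p_j+\lambda b$ with $i<j$, $a\in M_i$ and $b\in M_j$. The affine function $d=\ell_j-\ell_i=\psi_i-\psi_j$ is at most $2\eta$ on $C_i$ and at least $-2\eta$ on $C_j$. Since $x\in C_i$ and $p_j+b\in C_j$,

$$d(p_j-b)=d(x)+\frac{1+\lambda}{1-\lambda}\big(d(x)-d(p_j+b)\big)\leqslant2\eta+2\cdot4\eta=10\eta .$$

As $p_j-b\in C_j$, this gives $\psi_i(p_j-b)\leqslant12\eta$. Also $\psi_i(p_i+a)\leqslant2\eta$.

Because $a-b=49(p_j-p_i)$, the midpoint of $p_i+a$ and $p_j-b$ is $w=p_i+25(p_j-p_i)$. It lies in $\Omega$, and $\psi_i(w)\leqslant7\eta$. The point

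$$p_i+4(p_j-p_i)=\tfrac{21}{25}\,p_i+\tfrac4{25}\,w$$

then lies in $\operatorname{int}\Omega$, and there $\psi_i\leqslant\frac{21+28}{25}\eta<2\eta$. This contradicts (4.2).

(ii) *Every pair $(x,s)\in G_i$ satisfies*

$$V(y)\geqslant V(x)+\langle s,y-x\rangle-4\eta\qquad\forall y\in\Omega. \tag{4.3}$$

Fix $y\in\Omega$ and let $\gamma=\min\{t\geqslant0\mid y-p_i\in tA_i\}$. We claim that $\psi_i(y)\geqslant\eta(\gamma-1)$. This is clear for $\gamma\leqslant1$. For $\gamma>1$, the point $p_i+(y-p_i)/\gamma$ lies on the boundary of $C_i$ and in $\operatorname{int}\Omega$, so $\psi_i=2\eta$ there. Convexity gives $2\eta\leqslant(1-1/\gamma)\eta+\psi_i(y)/\gamma$, and the claim follows.

Since $s-s_i\in\eta A_i^\circ$ and $\pm(x-p_i)\in A_i$, we also have

$$\langle s-s_i,y-p_i\rangle\leqslant\eta\gamma,\qquad \langle s-s_i,x-p_i\rangle\geqslant-\eta,\qquad\psi_i(x)\leqslant2\eta .$$

Consequently,

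$$V(y)-V(x)-\langle s,y-x\rangle=\psi_i(y)-\psi_i(x)-\langle s-s_i,y-x\rangle\geqslant\eta(\gamma-1)-2\eta-\eta\gamma-\eta,$$

which is (4.3). Applying (4.3) to the pair $(p_i,s)$ with $y\in p_i+B$, we obtain $\|s\|\leqslant2+4\eta\leqslant10$.

(iii) Let $G=\bigcup_iG_i$. If $(x,s),(x',s')\in G$ and $x+s=x'+s'$, then adding the two inequalities (4.3) gives $\|x-x'\|^2\leqslant8\eta$. The map $(x,s)\mapsto(x,x+s)$ preserves volume, and $x+s\in\Omega+10B$ on $G$. By Fubini's theorem, $|G|\lesssim\eta^{n/2}$.

On the other hand, (4.1) gives $|G_i|\gtrsim\eta^n$ for each $i$. By (i), $N\eta^n\lesssim\eta^{n/2}$. □

**Theorem 1.** *Under* (A1)–(A3), *the procedure* Sweep *is one-sided and finds an $\varepsilon$-solution after $\lesssim\Phi_n(\varepsilon)$ evaluations.*

*Proof.* We may assume that $F(v)>\varepsilon$. We show by induction that at the start of every stage

$$f(v)<\zeta,\qquad U\leqslant g+\eta\quad\text{on }D(\zeta)\triangleq\{x\in S\mid f(x)<\zeta\}. \tag{4.4}$$

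For the first stage this follows from (A3). Consider a stage that starts with (4.4).

(i) *The stage is well defined and one-sided.* Every node $p$ lies in $D(\zeta)$ and has $F(p)>\varepsilon$. By (4.4), $U(p)\leqslant\ell_p(p)+\eta$, so $p\in\operatorname{int}K_p$. In particular, the point $y$ of Step 2 is not a node.

Since $f<f(y)$ on $[v,y)$, this half-open segment misses $Z$. It is thus covered by finitely many closed sets $K_p$, and one of them contains $y$. For this node, $q\in C_p$. Hence Lemma 1 applies to the run in Step 3.

(ii) *The stage makes $\lesssim\eta^{1-n/2}/\varepsilon$ evaluations.* Let $p_1,p_2,\dots$ be the nodes in the order of their creation. Take $V=\max\{U,g\}$ and $\ell_i=\ell_{p_i}$. Then $\ell_i\leqslant V$, and $V(p_i)\leqslant\ell_i(p_i)+\eta$ by (4.4). Moreover, $C_i\subset C_{p_i}$ and $p_j\notin\operatorname{int}K_{p_i}$ for $i<j$, so (4.2) holds.

By Lemma 2 there are $\lesssim\eta^{-n/2}$ nodes. Every run, except possibly the last, creates a node. Since $\eta>\varepsilon/2$ in all stages, each run costs at most $3\eta/\varepsilon$ evaluations.

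(iii) *The stage halves the excess.* Let $\zeta'$ and $U'$ be the record value and the current majorant at the end of the stage. We claim that

$$f(v)<\zeta',\qquad D(\zeta')\subset\bigcup_{p\in P}K_p. \tag{4.5}$$

This is immediate if the stage ends at Step 2. Suppose it ends at Step 4 with a point $x\in[p,y]$. Then $x\neq v$, so $f(v)<\zeta'$. The set $Z$ only shrinks during the stage, so $f(p)\leqslant f(y)$. Hence $\zeta'=f(x)\leqslant f(y)=\min_Zf$, and (4.5) follows.

By (4.5), each $x\in D(\zeta')$ has the form $x=\frac34p+\frac14q$ with $p\in P$ and $q\in C_p$. Since $h(p)<\ell_p(p)-\varepsilon$,

$$U'(x)\leqslant\tfrac34h(p)+\tfrac14U(q)<\ell_p(x)+\frac\eta2-\frac{3\varepsilon}4\leqslant g(x)+\frac\eta2-\frac{3\varepsilon}4. \tag{4.6}$$

This proves (4.4) for the next stage.

(iv) In the last stage $\eta\leqslant\varepsilon$, so (4.6) gives $h\leqslant U'<g$ on $D(\zeta')$. Therefore $\zeta'\leqslant f_*<+\infty$, and the output satisfies (2.2). By (ii), the total number of evaluations is

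$$\lesssim\frac1\varepsilon\sum_{\eta}\eta^{1-n/2}\lesssim\Phi_n(\varepsilon),$$

where $\eta$ runs over the powers of two in $(\varepsilon/2,2]$. □

The last sum explains the role of the dimension. The coarsest stage dominates for $n=1$, and the finest for $n\geqslant3$. In the plane all stages contribute equally to the bound.

**Theorem 2.** *Under* (A1)–(A3), *the procedure* Front *is monotone and finds an $\varepsilon$-solution after $\lesssim\varepsilon^{-(n+1)/2}$ evaluations.*

*Proof.* The sets (3.3) are compact, decrease with $k$, and contain every point of $S$ where $F\leqslant0$. Hence

$$f(x^0)\leqslant f(x^1)\leqslant\dots\leqslant f_* .$$

So the method is monotone, and its output satisfies (2.2).

Suppose that it does not stop at $x=x^{k+1}$. Since $F(x)>\varepsilon$ and $x$ belongs to (3.3), at least one of the following cases occurs.

**Case 1:** $g(x)-\ell_{x^i}(x)>\varepsilon/2$ for all $i\leqslant k$. Then $\langle g'(x)-g'(x^i),x-x^i\rangle>\varepsilon/2$, and hence

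$$\big\|(x+g'(x))-(x^i+g'(x^i))\big\|^2>2\varepsilon\qquad\forall i\leqslant k.$$

All the points $x^i+g'(x^i)$ lie in $3B$. This case therefore occurs $\lesssim\varepsilon^{-n/2}$ times.

**Case 2:** $U_k(x)-h(x)>\varepsilon/2$. Consider the functions

$$e_k(y)=\min_{i\leqslant k}\Big\{h(x^i)+\tfrac12\|x^i-y\|^2\Big\},\qquad y\in5B.$$

They are nonincreasing in $k$ and take values in $[-1,14]$.

In this case $x\neq v$, so $f$ has a nonzero subgradient at $x$. Let $\nu$ be its unit direction. Since $f(x^i)\leqslant f(x)$, we have $\langle\nu,x^i-x\rangle\leqslant0$ for $i\leqslant k$. Take $s\in\partial U_k(x)$ and consider the points

$$y=x+s+t\nu+w,\qquad0\leqslant t\leqslant1,\quad\|w\|^2\leqslant\varepsilon/2 .$$

They form a subset of $5B$ of volume $\gtrsim\varepsilon^{(n-1)/2}$. For $i\leqslant k$ put $d=x^i-x$. Then $h(x^i)=U_k(x^i)>h(x)+\varepsilon/2+\langle s,d\rangle$, and so

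$$h(x^i)+\tfrac12\|x^i-y\|^2-h(x)-\tfrac12\|x-y\|^2>\frac\varepsilon2+\frac12\|d\|^2-\langle w,d\rangle\geqslant\frac\varepsilon4 .$$

Thus $\int_{5B}(e_k-e_{k+1})\,dy\gtrsim\varepsilon^{(n+1)/2}$. This case therefore occurs $\lesssim\varepsilon^{-(n+1)/2}$ times. □

Let us compare these results with earlier work. CoComba, the method of concave support functions (Khamisov, 2015) and the Lipschitz methods of Molinaro and Sergeyev (2001) find the first root along a line.

The order $\varepsilon^{-n/2}$ comes from polyhedral approximation (Dudley, 1974; Bronshtein and Ivanov, 1975; for one variable, Rote, 1992). It also appears in global optimization with Lipschitz gradients (Vinod *et al.*, 2020) and in cutting-plane methods for d.c. minimization (Pirani, 2026; see also Pirani and Ulus, 2023). The latter methods put no sign restriction on trial points, and their iteration counts leave out the work of globally solving subproblems that contain $h$ itself.

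Sign restrictions are the subject of safe optimization. There, a trial is typically certified by a statistical model or by known Lipschitz or smoothness constants (Sui *et al.*, 2015; Usmanova *et al.*, 2019; Sergeyev *et al.*, 2019). In our class no smoothness constant is available. A Lipschitz constant alone guarantees only a safe ball of radius of order $\varepsilon$ around each trial point, which leads to the bound $\varepsilon^{-n}$. Theorem 1 improves on this for every $n\geqslant2$.

Lemma 2 is a version, for functions, of the packing bound for Macbeath regions of Arya *et al.* (2017, Lemma 3.2). Part (i) of its proof adapts the overlap argument of Ewald *et al.* (1970). The use of volume products in approximation appears in Arya *et al.* (2012), and the map $(x,s)\mapsto x+s$ is due to Minty (1962).

## 5. Lower Bounds

We use the standard device of hiding a perturbation between the trial points (Nemirovsky and Yudin, 1983). The additional task is to bound how many perturbations a single trial can detect without violating the restriction.

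In this section $S=B$ and $f(x)=\|x\|$. A method may be randomized. We say that it *succeeds* on a pair $(g,h)$ if it stops with an $\varepsilon$-solution and all its trial points obey the restriction in question.

Let $\varepsilon$ be sufficiently small in terms of $n$. Put $\alpha=1/(8n)$ and $\delta=2\varepsilon/\alpha$, and define

$$g(x)=\alpha(\|x\|^2+\delta),\qquad h_0(x)=\alpha\|x\|^2+\alpha\big[\|x\|^2-\tfrac14\big]_+ . \tag{5.1}$$

Then $g-h_0=2\varepsilon$ on $\frac12B$, and $g-h_0<0$ on the unit sphere. For

$$c\in Q\triangleq\{c\mid\tfrac14\leqslant\|c\|\leqslant\tfrac38\},\qquad\delta<\tau\leqslant\tfrac1{100},$$

define

$$h_{c,\tau}(x)=h_0(x)+\alpha\big[\tau-\|x-c\|^2\big]_+ .$$

This function is convex, because $\|x\|^2+[\tau-\|x-c\|^2]_+$ is the maximum of $\|x\|^2$ and an affine function. It differs from $h_0$ only in the closed ball $B_{c,\tau}$ with centre $c$ and radius $\sqrt\tau$. This ball lies in the region $\frac3{20}\leqslant\|x\|<\frac12$. All these pairs satisfy (A2) and (A3).

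For the pair $(g,h_{c,\tau})$ we have

$$F(x)=\alpha\big(\delta-\tau+\|x-c\|^2\big)\ \text{ on }B_{c,\tau},\qquad f_*=\|c\|-\sqrt{\tau-\delta}. \tag{5.2}$$

Since $F=2\varepsilon$ on the rest of $\frac12B$, every $\varepsilon$-solution lies in $B_{c,\tau}$.

Fix the random choices of a method, and let $x^0=v,x^1,\dots,x^N$ be its trial points on $(g,h_0)$, with the output counted as the last one. We may assume that $N$ is almost surely finite, since otherwise the bounds below are trivial. On $(g,h_{c,\tau})$ the method produces the same points up to and including the first one in $B_{c,\tau}$. Consequently:

**(∗)** If the method succeeds on $(g,h_{c,\tau})$, then some $x^k$ lies in $B_{c,\tau}$, and the first such point obeys the restriction for $(g,h_{c,\tau})$.

**Theorem 3.** *Let $S=B$, $f=\|\cdot\|$, and let $\varepsilon$ be sufficiently small in terms of $n$. Suppose that a method succeeds as a one-sided method with probability at least $1/2$ on every pair satisfying* (A2) *and* (A3). *Then its expected number of evaluations on the pair* (5.1) *is $\gtrsim\Phi_n(\varepsilon)$.*

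*Proof.* Let $L=2^{n+3}$, and let $\tau_1$ be the largest multiple of $L\delta$ not exceeding $1/100$. On $\Pi=Q\times[L\delta,\tau_1]$ consider the measure

$$dm=\tau^{-n/2}\,dc\,d\tau .$$

By (2.3), $m(\Pi)\gtrsim\varepsilon\,\Phi_n(\varepsilon)$.

For $k\geqslant1$ put

$$\psi_k(c)=\min_{i<k}\|x^i-c\|^2-\|x^k-c\|^2 .$$

By (∗) and (5.2), every $(c,\tau)\in\Pi$ on which the method succeeds belongs to one of the sets

$$E_k=\Big\{(c,\tau)\in\Pi\ \Big|\ 0\leqslant\tau-\|x^k-c\|^2\leqslant\delta,\ \ \tau<\min_{i<k}\|x^i-c\|^2\Big\}.$$

Split $E_k$ into the part $E_k'$ where $\psi_k(c)>L\delta$ and the part $E_k''$ where $0<\psi_k(c)\leqslant L\delta$.

(i) *We have $m(\bigcup_kE_k')\leqslant m(\Pi)/4$.* Fix $c$. The numbers $b_k=\|x^k-c\|^2$ with $\psi_k(c)>L\delta$ are more than $L\delta$ apart. Hence each interval $[jL\delta,(j+1)L\delta]$, $j\geqslant1$, meets at most two of the corresponding intervals $[b_k,b_k+\delta]$. On such an interval the density $\tau^{-n/2}$ varies by a factor of at most $2^{n/2}$. So the intervals $[b_k,b_k+\delta]$ carry at most the fraction $2^{n/2}\cdot2/L\leqslant1/4$ of its measure. It remains to sum over $j$ and integrate over $c$.

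(ii) *We have $m(E_k'')\lesssim\delta$ for each $k$.* Let $t=\min_{i<k}\|x^i-x^k\|$. If $t=0$, then $E_k$ is empty, so assume $t>0$. Write $r=\sqrt\tau$, so that $dm=2r^{1-n}\,dc\,dr$. We treat small and large radii separately.

On $E_k$, the triangle inequality gives $r-t<\|c-x^k\|\leqslant r$. For fixed $r$, the centre $c$ is thus confined to a shell of volume $\lesssim t\,r^{n-1}$. The part of $E_k''$ with $r\leqslant\delta/t$ therefore has measure $\lesssim t\cdot\delta/t=\delta$.

Now consider the part with $R\leqslant r\leqslant2R$, where $R=2^j\delta/t$ and $j\geqslant0$. The function $\psi_k$ is the minimum of affine functions with gradients $2(x^k-x^i)$. Hence it is concave, and $\|\nabla\psi_k\|\geqslant2t$ almost everywhere.

Within the ball $x^k+2RB$, a level set of $\psi_k$ lies on the boundary of a convex subset of that ball. Its $(n-1)$-dimensional measure is therefore at most that of the bounding sphere. The coarea formula yields

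$$\big|\{c\in x^k+2RB\mid0<\psi_k(c)\leqslant L\delta\}\big|\lesssim\frac{\delta R^{n-1}}{t}.$$

For each such $c$, the parameter $\tau$ ranges over an interval of length at most $\delta$, where the density is at most $R^{-n}$. So this part of $E_k''$ has measure

$$\lesssim\frac{\delta^2}{tR}=2^{-j}\delta .$$

Summing over $j$ proves (ii).

(iii) By Fubini's theorem, the expected measure of the set on which the method succeeds is at least $m(\Pi)/2$. Together with (i) and (ii), this gives $m(\Pi)/4\lesssim\delta\,\mathbb EN$. Hence $\mathbb EN\gtrsim\Phi_n(\varepsilon)$. □

**Theorem 4.** *Let $S$, $f$ and $\varepsilon$ be as in Theorem 3. Suppose that a method succeeds as a monotone method with probability at least $1/2$ on every pair satisfying* (A2) *and* (A3). *Then its expected number of evaluations on the pair* (5.1) *is $\gtrsim\varepsilon^{-(n+1)/2}$.*

*Proof.* Fix $r=1/10$ and $\tau=r^2$, and put $r'=\sqrt{r^2-\delta}\geqslant r-10\delta$. By (∗) and (5.2), success for a centre $c\in Q$ requires a point $x=x^k$ with

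$$\|c-x\|\leqslant r,\qquad\|c\|\geqslant\|x\|+r' .$$

Such a point has $\|x\|\geqslant3/20$. Put $w=c-x$. Squaring the second inequality and using the first, we obtain

$$\Big\langle\frac{x}{\|x\|},w\Big\rangle\geqslant r'-\frac{\delta}{2\|x\|}\geqslant r-14\delta .$$

Thus $w$ lies in a cap of height $14\delta$ of the ball $rB$. Each $x^k$ therefore serves a set of centres of volume $\lesssim\delta^{(n+1)/2}$. Taking expectations gives $|Q|/2\lesssim\delta^{(n+1)/2}\,\mathbb EN$. □

Theorems 1–4 combine into the following statement.

**Corollary 1.** *For fixed $n$ and $\varepsilon\to0$, the least worst-case number of evaluations over the problems satisfying* (A1)–(A3) *has the exact order $\Phi_n(\varepsilon)$ for one-sided methods and $\varepsilon^{-(n+1)/2}$ for monotone methods.*

REMARK 2. The proofs of Theorems 3 and 4 are unchanged if the method is given $g$ in full, all values of $h$ outside $\frac12B$, and the germ of $h$ at each trial point. In particular, derivatives of $h$ do not improve the orders.

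REMARK 3. For completeness, we check the first row of Table 1 in the present setting. For the lower bound, take $\tau=2\delta$ in (∗). Each trial point then serves a set of centres of volume $\lesssim\varepsilon^{n/2}$.

For the upper bound, replace the run in Step 3 of Sweep by a single evaluation at $y$. If $F(y)<0$, bisect $[p,y]$ until $0\leqslant F(x)\leqslant\varepsilon$. This takes $\lesssim\ln(1/\varepsilon)$ evaluations and happens at most once per stage. The remaining arguments in the proof of Theorem 1 are unchanged and give the total $\lesssim\varepsilon^{-n/2}$.

## 6. Conclusions

We have determined, for fixed dimension and under (A1)–(A3), the cost of keeping each of the two properties of CoComba when the best root is sought in $\mathbb R^n$.

Never passing the optimal level multiplies the number of evaluations by a factor of order $\varepsilon^{-1/2}$ in every dimension. Never making $F$ negative multiplies it by $\varepsilon^{-1/2}$ on the line, by $\ln(1/\varepsilon)$ in the plane, and by a constant in higher dimensions. The saving is achieved by running CoComba on a sequence of scales, so that coarse trial points supply the chords for finer ones.

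These are worst-case results on the number of evaluations. The constants in our upper bounds grow quickly with $n$, and the practical performance of the procedures has not been tested.
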